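# Exact Abelian and Tauberian conditions for the viscosity implicit midpoint rule in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping and $Q$ a contraction of a closed convex subset of a Banach space into itself. We compare the viscosity implicit midpoint rule
$$x_{n+1}=\lambda_nQx_n+\beta_nx_n+(1-\lambda_n-\beta_n)T\Big(\frac{x_n+x_{n+1}}2\Big),$$
where $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\limsup\beta_n<1$, with Browder's curve $z_s=sQz_s+(1-s)Tz_s$. We find necessary and sufficient conditions on the parameters for each of three statements to hold in all Banach spaces: convergence of the curve implies convergence of the iterates; the converse implication; and equality of the limits when both exist. The results also cover the explicit iterations of Halpern and Moudafi. For nonincreasing $\lambda_n$ and convergent $\beta_n$, the iteration is equivalent to the curve exactly when $\lambda_{n+k_n}/\lambda_n\to1$ whenever $k_n\lambda_n\to0$. If $n\lambda_n\to0$, all three statements fail. Even in $\mathbb R^3$, with a strictly convex norm arbitrarily close to the Euclidean one, the choices $\lambda_n\sim1/n$ and $\lambda_n\sim1/(n\log n)$ can lead to different fixed points.

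**Keywords:** Viscosity approximation, implicit midpoint rule, nonexpansive mapping, Tauberian theorem, accretive operator.

**2020 MSC:** 47H09, 47J26, 47H06, 40E05.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $E$, the mapping $T:K\to K$ is nonexpansive with fixed point set $F(T)$, and $Q:K\to K$ is a contraction with constant $c\in[0,1)$. Convergence always means norm convergence. For each $s\in(0,1)$ there is a unique $z_s\in K$ with
$$z_s=sQz_s+(1-s)Tz_s. \tag{1.1}$$
We call $\{z_s\}$ *the curve*. If $F(T)\ne\emptyset$ and $Q$ is constant, it converges as $s\to0$ in Hilbert spaces (Browder [6]) and in uniformly smooth spaces (Reich [16]). Moudafi [15] and Xu [24] extended these results to contractions.

The corresponding explicit iteration is
$$x_{n+1}=\lambda_nQx_n+(1-\lambda_n)Tx_n. \tag{1.2}$$
For constant $Q$ it goes back to Halpern [9], who isolated the conditions
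$$(A_1)\quad\lambda_n\to0,\qquad\qquad (A_2)\quad\sum\lambda_n=\infty.$$
Lions [13] and Wittmann [22] proved convergence in Hilbert spaces under further restrictions on $\{\lambda_n\}$. In 1997, Shioji and Takahashi established a transfer principle which became the model for many later proofs.

**Theorem 1.1** ([17]). *Let $E$ have a uniformly Gâteaux differentiable norm and let $Q$ be constant. Assume $(A_1)$, $(A_2)$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. If the curve (1.1) converges to a fixed point of $T$, then the sequence (1.2) converges to the same point.*

Suzuki [18] showed that $(A_1)$ and $(A_2)$ suffice for an averaged form of (1.2). Alghamdi et al. [2] brought the implicit midpoint rule into the subject, and in 2015 Xu et al. [25] and Yao et al. [26] studied, respectively,
$$x_{n+1}=\lambda_nQx_n+(1-\lambda_n)T\Big(\frac{x_n+x_{n+1}}2\Big), \tag{1.3}$$
$$x_{n+1}=\lambda_nQx_n+\beta_nx_n+\gamma_nT\Big(\frac{x_n+x_{n+1}}2\Big) \tag{1.4}$$
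in Hilbert spaces. Luo et al. [14] treated (1.3) in uniformly smooth spaces. Aibinu et al. [1] asked whether the results for (1.4) hold in general Banach spaces, and how the schemes compare. They proved convergence in uniformly smooth spaces, again by transferring it from the curve through the duality mapping.

Without smoothness the curve itself may diverge. On $[0,1]\times\mathbb R$ with the $\ell_1$ norm, take $T(t,r)=(0,r+\frac12t\sin\log t)$ and $Q\equiv(1,0)$. Then $z_s=(s,\frac12(1-s)\sin\log s)$. Oscillations of this kind are familiar from stochastic games [21]. In general spaces one should therefore ask what remains of the relation between the two methods.

**Problem 1.2.** For which parameters does convergence of the curve imply convergence of the iterates in every Banach space? For which parameters does the converse hold?

**Problem 1.3.** When both converge, must they select the same fixed point?

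We solve both problems for the scheme
$$x_{n+1}=\lambda_nQx_n+\beta_nx_n+\gamma_nT\big((1-\theta)x_n+\theta x_{n+1}\big),\qquad x_1\in K, \tag{1.5}$$
which contains (1.2), (1.3) and (1.4). Our standing assumption is

**(H)** $\theta\in[0,1)$, $\lambda_n,\gamma_n>0$, $\beta_n\ge0$, $\lambda_n+\beta_n+\gamma_n=1$, $\limsup\beta_n<1$, and $(A_1)$, $(A_2)$ hold.

Theorem 3.4 gives a necessary and sufficient condition for each of the three properties. The conditions concern the stretches, of non-negligible total weight, on which a local average of $\{\lambda_n\}$ is nearly constant. Roughly, the curve controls the iterates when such stretches fill almost all the time. The iterates control the curve when such stretches occur at every small level. The limits agree when such stretches occur infinitely often.

For $\lambda_n\sim an^{-\alpha}$ with $0<\alpha\le1$ and convergent $\beta_n$, it follows that all the schemes above converge or diverge together in every Banach space. In contrast, Theorem 1.1 is false without its smoothness hypothesis for *every* admissible sequence with $n\lambda_n\to0$.

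The closest earlier work comes from dynamic programming and game theory. For linear $T$ and constant $Q$, the curve consists of Abel means, while (1.2) with $\lambda_n=1/(n+1)$, started at the value of $Q$, produces Cesàro means. Lehrer and Sorin [11] proved a nonlinear equivalence of these two kinds of means in dynamic programming. Ziliotto [27] extended it to a class of nonexpansive operators, by an argument that adapts directly to Halpern's iteration with these parameters. Sufficient conditions for more general weights appear in [10, 29], counterexamples for particular weights in [28], and tracking results for slowly varying parameters in [20].

Our sufficiency proofs use Ziliotto's idea of comparing the two methods on short blocks, adapted to implicit and averaged steps with a contraction. The main new point is necessity: we construct a counterexample for every parameter sequence that violates the relevant condition. Recent estimates for Halpern-type iterations in general normed spaces, such as [5, 8], concern the residual $\|x_n-Tx_n\|$, which does not decide convergence.

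## 2. Preliminaries

Assume (H) from now on. For a sequence $\{p_n\}$ of numbers or vectors, write $\bar p_n=(1-\theta)p_n+\theta p_{n+1}$. Since $\theta\gamma_n<1$, the contraction principle shows that (1.5) is well defined. Put
$$\beta^*=\sup\beta_n<1,\qquad \gamma_*=\inf\gamma_n>0,\qquad \omega=(1-\theta)\gamma_*,$$
$$\kappa_n=1-\theta\gamma_n,\qquad h_n=\gamma_n/\kappa_n,\qquad \mu_n=\lambda_n/\kappa_n.$$
Since $\max\{\lambda_n,1-\theta\}\le\kappa_n\le1$, we have
$$\omega h_n\le\gamma_*\le h_n,\qquad \lambda_n\le\mu_n\le\min\{1,\lambda_n/(1-\theta)\}. \tag{2.1}$$
For real sequences, rearranging gives
$$p_{n+1}\le\beta_np_n+\gamma_n\bar p_n+r_n\iff p_{n+1}\le(1-\mu_n)p_n+r_n/\kappa_n, \tag{2.2}$$
and the same holds with equalities.

Define
$$a_1=1,\qquad a_{n+1}=\lambda_n+\beta_na_n,\qquad \xi_n=\bar a_n,\qquad a_k^*=\sup_{n\ge k}a_n.$$
The sequences $\{a_n\}$ and $\{\xi_n\}$ lie in $(0,1]$ and tend to $0$, and
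$$1-a_{n+1}=\beta_n(1-a_n)+\gamma_n. \tag{2.3}$$
For $n\ge2$ we have $\xi_n=\lambda_{n-1}$ in (1.2) and $\xi_n=(\lambda_{n-1}+\lambda_n)/2$ in (1.3).

An *interval* is a finite, possibly empty, set $I=[k,l)=\{k,\dots,l-1\}$ of positive integers. Its *mass* and its *deviations* are
$$m(I)=\sum_{n\in I}\xi_n,\qquad V(I,s)=\sum_{n\in I}|\xi_n-s|,\qquad V(I)=\min_{s\ge0}V(I,s).$$
Clearly $V(I)\le m(I)$. For nonempty $I$ the minimum is attained at some $\xi_n$ with $n\in I$. For $\delta\in(0,1)$ and $s\in[0,1]$ let
$$\Phi_\delta(s)=\sup_I\big(\delta\,m(I)-V(I,s)\big)\ge0.$$
The three conditions are the following.

- $(B_1)$ For every $\delta>0$ there is $N$ such that every interval of mass at most $1$ can be partitioned into at most $N$ intervals $B$ with $\sum_BV(B)\le\delta$.
- $(B_2)$ $\liminf_{s\to0^+}\Phi_\delta(s)>0$ for every $\delta\in(0,1)$.
- $(B_3)$ $\limsup_{s\to0^+}\Phi_\delta(s)>0$ for every $\delta\in(0,1)$.

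The term $\delta\xi_n-|\xi_n-s|$ is nonpositive when $s\le(1-\delta)\xi_n$. Hence $\Phi_\delta(0)=0$, and for each fixed $k$,
$$\Phi_\delta(s)=\sup_{I\subset[k,\infty)}\big(\delta\,m(I)-V(I,s)\big)\quad\text{for all sufficiently small }s. \tag{2.4}$$

We shall use three elementary lemmas.

**Lemma 2.1.** *For every interval $I\subset[k,\infty)$,*
$$(1-\beta^*)m(I)-2a_k^*\le\sum_{n\in I}\lambda_n\le m(I)+1.$$
*In particular $\sum\xi_n=\infty$, and the intervals of mass at most $1$ that start before a given index have bounded length.*

*Proof.* For $I=[i,l)$, compare the identities
$$\sum_I\lambda_n=\sum_I(1-\beta_n)a_n+a_l-a_i,\qquad m(I)=\sum_Ia_n+\theta(a_l-a_i).\qquad\square$$

**Lemma 2.2.** *Let $Y=\mathbb R$ or $Y=C(S)$ with $S$ compact, and let $\Psi_n:Y\to Y$ be order-preserving and nonexpansive. If $w_1\le f_1$ and*
$$f_{n+1}=\beta_nf_n+\gamma_n\Psi_n(\bar f_n),\qquad w_{n+1}\le\beta_nw_n+\gamma_n\Psi_n(\bar w_n)$$
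*for all $n$, then $w_n\le f_n$ for all $n$.*

*Proof.* Suppose $w_n\le f_n$. The map $\Gamma f=\beta_nf_n+\gamma_n\Psi_n((1-\theta)f_n+\theta f)$ is an order-preserving contraction with fixed point $f_{n+1}$, and $w_{n+1}\le\Gamma w_{n+1}$. Thus $w_{n+1}\le\Gamma^jw_{n+1}\to f_{n+1}$. $\square$

The next lemma concerns an averaged form of Lindley's queueing recursion [12]. Put $C_0=(1-\beta^*)^{-1}+\gamma_*^{-1}$.

**Lemma 2.3.** *Given real numbers $b_n$, define*
$$e_1=0,\qquad e_{n+1}=\beta_ne_n+\gamma_n(\bar e_n+b_n)_+,\qquad M_k=\sup_{I\subset[k,\infty)}\sum_{n\in I}h_nb_n.$$

(i) *We have $0\le e_n\le C_0M_1$ and $\bar e_n+b_n\le C_0M_1$ for all $n$.*

(ii) *If $M_k\to0$ and $\sum h_nb_n=-\infty$, then $e_n\to0$.*

*Proof.* Clearly $e_n\ge0$. Call $n$ a *reset* if $\bar e_n+b_n<0$. At a reset, $e_{n+1}\le\beta^*e_n$. At any other index, (2.2) gives $e_{n+1}\le e_n+h_nb_n$.

Let $n_1<n_2<\cdots$ be the resets, and put $n_0=0$ and $u_i=e_{n_i+1}$. Then $u_0=0$ and
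$$e_n\le u_i+M_{n_i+1}\quad(n_i<n\le n_{i+1}),\qquad u_{i+1}\le\beta^*(u_i+M_{n_i+1}).$$
If there is no reset after $n_i$, the first inequality holds for all $n>n_i$. It follows that $e_n\le M_1/(1-\beta^*)$. Also $b_n\le M_1/\gamma_*$, which proves (i).

In (ii) there must be infinitely many resets, because $e_n\ge0$. The two inequalities then give $u_i\to0$ and $e_n\to0$. $\square$

## 3. Main results

We begin with the estimate behind all the positive statements.

**Lemma 3.1.** *Suppose $F(T)\ne\emptyset$. Then $\{x_n\}$ and $\{z_s\}$ are bounded, and there is $C>0$ such that, for all $I=[k,l)$ and $s\in(0,1)$,*
$$\|x_l-z_s\|-\|x_k-z_s\|+(1-c)\sum_{n\in I}\lambda_n\|x_n-z_s\|\le C\,V(I,s)+C(1+m(I))(s+a_k^*). \tag{3.1}$$

*Proof.* Let $q\in F(T)$ and $D=\|Qq-q\|/(1-c)$. From (1.1), $\|z_s-q\|\le D$. From (1.5) and (2.2),
$$\|x_{n+1}-q\|\le(1-(1-c)\mu_n)\|x_n-q\|+(1-c)\mu_nD,$$
so $\{x_n\}$ is bounded. Choose $R>0$ with $\|Qz_s-Tz_s\|\le R$ for all $s$.

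Fix $s$ and put $y_n=a_nQz_s+(1-a_n)Tz_s$. By (2.3) and (1.1),
$$y_{n+1}=\lambda_nQz_s+\beta_ny_n+\gamma_nTz_s,\qquad \|y_n-z_s\|\le R|a_n-s|,\qquad\|\bar y_n-z_s\|\le R|\xi_n-s|.$$
Hence $p_n=\|x_n-y_n\|$ satisfies
$$p_{n+1}\le\beta_np_n+\gamma_n\bar p_n+c\lambda_n\|x_n-z_s\|+R|\xi_n-s|.$$
By (2.2),
$$p_{n+1}-p_n+\mu_n\big(p_n-c\|x_n-z_s\|\big)\le\frac R{1-\theta}|\xi_n-s|.$$
For $n\ge k$, the numbers $p_n$ and $\|x_n-z_s\|$ differ by at most $R(s+a_k^*)$. Summing over $I$ and using (2.1) and Lemma 2.1 gives (3.1) with $C=3R/(1-\theta)$. $\square$

For the negative statements we build a mapping whose iterates compute the cost of approximating $\{\xi_n\}$ by a step function. The general plan of realizing a recursive bound by an extremal mapping was used by Bravo and Cominetti [4] for residuals of Mann's iteration.

Fix the following objects:

- a compact set $S\subset[0,1]$ containing $0$;
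- a number $\rho\in(0,1]$ and a function $\eta:S\to[0,\infty]$;
- a $2$-Lipschitz function $\varphi$ on $[0,1]$ with $0\le\varphi(t)\le t$.

For $t\in[0,1]$, $\sigma\in S$ and $f\in C(S)$ put
$$d_t(\sigma)=|\varphi(t)-\sigma|,\qquad H(f)=\min\Big\{\rho,\ \inf_{\sigma\in S}\big(f(\sigma)+\eta(\sigma)\big)\Big\},\qquad \Pi f=\min\{f,H(f)\}.$$
Here $d_t(\sigma)$ is the running cost at level $\sigma$, and $\eta(\sigma)$ is a fixed price for using that level. The map $\Pi:C(S)\to C(S)$ is order-preserving and nonexpansive.

Give $E=\mathbb R\times C(S)$ the norm $2|t|+\|f\|_\infty$, and let $K=[0,1]\times\{f:0\le f\le1\}$. Since $\|d_t-d_{t'}\|_\infty\le2|t-t'|$, the *test mapping*
$$T(t,f)=\big(0,\Pi(f+d_t)\big) \tag{3.2}$$
is a nonexpansive self-mapping of $K$. We identify real numbers with constant functions.

For a constant contraction $Q\equiv(t_0,U)$, the curve is $z_s=(st_0,v_s)$, where
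$$v_s=sU+(1-s)\min\{v_s+d_{st_0},H_s\},\qquad H_s=H(v_s+d_{st_0}).$$
Solving this equation at each point of $S$ gives
$$v_s=\min\{U_s,\ sU+(1-s)H_s\},\qquad U_s:=U+\frac{1-s}{s}\,d_{st_0}. \tag{3.3}$$

**Lemma 3.2.** *Let $S=[0,1]$ and $\lim_{\sigma\to0}\eta(\sigma)=\eta(0)=0$. Then the curve of the test mapping converges for every contraction $Q:K\to K$. For $Q\equiv(t_0,U)$ its limit is $P(t_0,U):=(0,\min\{\rho,U(0)\})$.*

*Proof.* First let $Q\equiv(t_0,U)$, and put $r=\min\{\rho,U(0)\}$. The function $d_{st_0}$ vanishes at $\sigma_s=\varphi(st_0)\le s$. By (3.3), $H_s\le U(\sigma_s)+\eta(\sigma_s)$, so $\limsup H_s\le r$.

Put $\ell_s=\min U_s$. Since $U$ is continuous and $d_{st_0}(\sigma)\ge\sigma-s$, we have $\liminf\ell_s\ge U(0)$. If $H_s<\rho$, then (3.3) gives
$$H_s\ge\min(v_s+d_{st_0})\ge\min\{\ell_s,\ s\ell_s+(1-s)H_s\},$$
and therefore $H_s\ge\ell_s$. Thus $H_s\to r$. Now (3.3) shows that $v_s\to r$ uniformly.

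For general $Q$ we follow Suzuki [19]. The map $P$ is nonexpansive, so $PQ$ has a fixed point $q$. The curve $z'_s$ of the constant contraction with value $Qq$ tends to $q$. By (1.1),
$$\|z_s-z_s'\|\le\|Qz_s-Qq\|\le c\|z_s-q\|.$$
Hence $(1-c)\|z_s-q\|\le\|z'_s-q\|\to0$. $\square$

Now take $Q\equiv(1,0)$ and $x_1=(1,0)$. The iterates of the test mapping are $x_n=(a_n,f_n)$, where
$$f_1=0,\qquad f_{n+1}=\beta_nf_n+\gamma_n\Pi(\bar f_n+d_{\xi_n}). \tag{3.4}$$
In particular $0\le f_n\le\rho$.

**Lemma 3.3.** *Let $0\le g_n\le\rho\xi_n$, and put*
$$b_n(\sigma)=g_n-d_{\xi_n}(\sigma),\qquad M(\sigma)=\sup_I\sum_{n\in I}h_nb_n(\sigma).$$
*Let $e_n(\sigma)$ be the sequence of Lemma 2.3 for $b_n(\sigma)$, and define numbers $G_n$ by $G_1=0$ and $G_{n+1}=\beta_nG_n+\gamma_n(\bar G_n+g_n)$. If $\eta\ge C_0M$ on $S$, then $f_n\ge G_n-e_n$ for all $n$.*

*Proof.* When $g_n=\rho\xi_n$ for all $n$, (2.3) shows that $G_n=\rho(1-a_n)$. In general, Lemma 2.2 gives $0\le G_n\le\rho(1-a_n)$, so $\bar G_n+g_n\le\rho$.

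The recursion for $e_n$ can be solved in $C(S)$, so $w_n=G_n-e_n\in C(S)$. We have
$$\bar w_n+d_{\xi_n}=\bar G_n+g_n-(\bar e_n+b_n).$$
By Lemma 2.3(i), $\bar e_n+b_n\le\eta$. Hence $H(\bar w_n+d_{\xi_n})\ge\bar G_n+g_n$, and
$$w_{n+1}-\beta_nw_n=\gamma_n\min\{\bar w_n+d_{\xi_n},\ \bar G_n+g_n\}\le\gamma_n\Pi(\bar w_n+d_{\xi_n}).$$
Lemma 2.2 completes the proof. $\square$

In what follows, *for all data* means for every Banach space $E$ and all $K$, $T$, $Q$ and $x_1$ as in the Introduction. The existence of a fixed point is not assumed.

**Theorem 3.4.** *Fix parameters satisfying (H), and let $\{z_s\}$ and $\{x_n\}$ be given by (1.1) and (1.5).*

(i) *Convergence of $\{z_s\}$ implies convergence of $\{x_n\}$, for all data, if and only if $(B_1)$ holds.*

(ii) *Convergence of $\{x_n\}$ implies convergence of $\{z_s\}$, for all data, if and only if $(B_2)$ holds.*

(iii) *The two limits are equal, for all data for which both exist, if and only if $(B_3)$ holds.*

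*Under the conditions in (i) and (ii), the limits coincide and belong to $F(T)$. If one of the conditions fails, the corresponding statement has a counterexample with $K$ a bounded subset of $C[0,1]$ and $Q$ constant. In (i) and (iii), the mapping $T$ in the counterexample can be chosen so that its curve converges for every contraction of $K$.*

*Proof.* A limit of $\{z_s\}$ is a fixed point by (1.1). A limit of $\{x_n\}$ is a fixed point by (1.5), since $\gamma_*>0$. Thus Lemma 3.1 applies whenever one of the limits exists.

**Step 1: Sufficiency of $(B_1)$.** Let $z_s\to q$ and put $p_n=\|x_n-q\|$. For a nonempty interval $B=[k,l)$ of mass at most $1$, with $k$ large, choose $s\in(0,a_k^*]$ with $V(B,s)=V(B)$. By (3.1) and Lemma 2.1,
$$p_l-p_k+(1-c)\sum_{n\in B}\lambda_np_n\le C\,V(B)+o(1),$$
where $o(1)$ tends to $0$ as $k\to\infty$, uniformly in $B$.

Add these inequalities over a partition provided by $(B_1)$. The number of pieces depends only on $\delta$, and $\delta$ is arbitrary. We obtain a sequence $\varepsilon_k\downarrow0$ such that
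$$p_l-p_k+(1-c)\sum_{n=k}^{l-1}\lambda_np_n\le\varepsilon_k\quad\text{whenever }m([k,l))\le1. \tag{3.5}$$

Given $l$, let $k$ be the least index with $m([k,l))\le1$. As $l\to\infty$, we have $k\to\infty$ and $m([k,l))\to1$. Applying (3.5) to $[n,l)$ gives $p_n\ge p_l-\varepsilon_k$ for $k\le n<l$. Using this in (3.5), together with Lemma 2.1, yields
$$\big(1+(1-c)(1-\beta^*)\big)p_l\le p_k+o(1).$$
Since $\{p_n\}$ is bounded, $\limsup p_n=0$.

**Step 2: Sufficiency of $(B_2)$ and $(B_3)$.** Let $x_n\to q$ and $\varepsilon>0$, and put
$$\delta=\min\Big\{\frac12,\ \frac{(1-c)(1-\beta^*)\varepsilon}{4C}\Big\}.$$
We claim that
$$s_j\to0\ \text{ and }\ \|z_{s_j}-q\|\ge\varepsilon\quad\Longrightarrow\quad\Phi_\delta(s_j)\to0. \tag{3.6}$$

Let $\varepsilon_k=\sup_{n\ge k}\|x_n-q\|$. Take $k$ and $j$ so large that $\varepsilon_k\le\varepsilon/2$ and $s_j+a_k^*\le\delta$. For $I\subset[k,\infty)$, (3.1) and Lemma 2.1 give
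$$-2\varepsilon_k+2C\delta\,m(I)-\varepsilon a_k^*\le C\,V(I,s_j)+C\delta\,m(I)+C(s_j+a_k^*).$$
By (2.4),
$$\limsup_j\Phi_\delta(s_j)\le a_k^*+(2\varepsilon_k+\varepsilon a_k^*)/C.$$
Letting $k\to\infty$ proves (3.6).

Under $(B_2)$, (3.6) forces $z_s\to q$. If instead $z_s\to q'\ne q$, then (3.6) with $\varepsilon=\|q-q'\|/2$ gives $\Phi_\delta(s)\to0$, so $(B_3)$ fails.

**Step 3: Necessity of $(B_2)$ and $(B_3)$.** If $(B_3)$ fails, choose $\delta$ with $\Phi_\delta(s)\to0$, and let $S=[0,1]$ and $\eta=C_0\Phi_\delta$. If $(B_2)$ fails, choose $\delta$ and $s_j\downarrow0$ in $(0,1)$ with $\Phi_\delta(s_j)\to0$, and let $S=\{0\}\cup\{s_j:j\ge1\}$ and $\eta\equiv\infty$.

In both cases use the test mapping with $\varphi(t)=t$ and $\rho=\omega\delta$, and take $g_n=\rho\xi_n$ in Lemma 3.3. By (2.1),
$$h_nb_n(\sigma)\le\gamma_*\big(\delta\xi_n-|\xi_n-\sigma|\big),$$
so $M\le\Phi_\delta$. The lemma gives
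$$\rho(1-a_n)-e_n\le f_n\le\rho.$$

We show that $e_n\to0$ uniformly on $S$. Given $\varepsilon>0$, choose $\sigma_0>0$ such that $C_0\Phi_\delta\le\varepsilon$ on $S\cap[0,\sigma_0]$. On this set $e_n\le\varepsilon$ by Lemma 2.3(i). For $\sigma>\sigma_0$,
$$b_n(\sigma)\le b_n^*:=\rho\xi_n-(\sigma_0-\xi_n)_+\longrightarrow-\sigma_0.$$
By Lemma 2.2, $e_n(\sigma)$ is at most the sequence associated with $b_n^*$, which tends to $0$ by Lemma 2.3(ii). This proves the uniform convergence, and so $x_n\to(0,\rho)$.

In the first case, Lemma 3.2 shows that the curve converges for every contraction, and that for $Q\equiv(1,0)$ its limit is $(0,0)$. The limits differ.

In the second case $H\equiv\rho$, and (3.3) becomes
$$v_s(\sigma)=(1-s)\min\{|s-\sigma|/s,\ \rho\}.$$
This tends to $\rho$ at every $\sigma\in S$, whereas $v_{s_j}(s_j)=0$. The curve does not converge in norm.

**Step 4: Necessity of $(B_1)$.** Suppose that $(B_1)$ fails for $\delta$. Then for each $j$ there are intervals $J$ of mass at most $1$, starting arbitrarily late, with a partition into intervals $B$ such that
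$$m(B)\le1/j\ \text{ for each }B,\qquad\sum_BV(B)>\delta. \tag{3.7}$$
To see this, take any $k$ such that $\xi_n\le1/(2j)$ for $n\ge k$. Choose $N\ge2j+1$ greater than the length of every interval of mass at most $1$ that starts before $k$. Let $J$ violate $(B_1)$ for this $N$. Singletons have zero deviation, so $J\subset[k,\infty)$. Cut $J$ into pieces with masses in $[1/(2j),1/j]$, allowing a smaller last piece. There are at most $2j+1$ pieces, and (3.7) follows.

Choose successive disjoint intervals $J_1,R_1,J_2,R_2,\dots$ as follows:

- $J_j$ has a partition satisfying (3.7), whose members we call *blocks*;
- $\sum_{n\in R_j}\lambda_n\ge j$;
- every value of $\xi_n$ on one of these intervals is at most half of every value on the preceding ones.

Put
$$Z=\Big\{\xi_n:n\in\bigcup_jR_j\Big\},\qquad\varphi(t)=\min\{t,\ 2\operatorname{dist}(t,Z)\}.$$
Then $\varphi(\xi_n)=\xi_n$ on each $J_j$, and $\varphi(\xi_n)=0$ on each $R_j$. Take $S=[0,1]$, $\rho=1$ and
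$$g_n=\frac{\omega\,V(B)}{2\,m(B)}\,\xi_n\quad\text{if $n$ lies in a block }B,\qquad g_n=0\quad\text{otherwise}.$$
Note that $g_n\le\omega\xi_n/2\le\xi_n/2$.

Consider a sum $\sum_{n\in I}h_nb_n(\sigma)$. Indices outside the blocks contribute nonpositive terms. By (2.1), a complete block $B$ contributes at most $\gamma_*(V(B)/2-V(B,\sigma))\le0$. There remain at most two incomplete blocks. A part of a block of $J_j$ contributes at most $1/j$, and its contribution is nonpositive if $\sigma\le\frac12\min_{J_j}\xi_n$. Therefore
$$\lim_{\sigma\to0}M(\sigma)=M(0)=0.$$
Let $\eta=C_0M$. By Lemma 3.2, the curve of the test mapping converges for every contraction.

It remains to show that the iterates (3.4) diverge. Since $M(0)=0$, we have $e_n(0)=0$, and Lemma 3.3 gives $f_n(0)\ge G_n$. By (2.2), $G_{n+1}-G_n+\mu_nG_n=h_ng_n$. Summing over $J_j=[k,l)$ and using (2.1), Lemma 2.1 and (3.7), we get
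$$\Big(1+\frac2{1-\theta}\Big)\max_{k\le n\le l}G_n\ge\sum_{n\in J_j}h_ng_n\ge\frac{\gamma_*\omega\delta}2.$$
Thus $\limsup f_n(0)>0$.

For $n\in R_j$ we have $d_{\xi_n}(0)=0$, so (3.4) and (2.2) give $f_{n+1}(0)\le(1-\lambda_n)f_n(0)$. At the index following $R_j$, this yields $f_n(0)\le\exp(-j)$. Thus $\liminf f_n(0)=0$, and $\{x_n\}$ diverges.

Finally, each space $\mathbb R\times C(S)$ is separable. It therefore embeds linearly and isometrically in $C[0,1]$, by the Banach–Mazur theorem. $\square$

We say that (1.5) is *equivalent to the curve* if, for all data, $\{x_n\}$ converges exactly when $\{z_s\}$ does. By Theorem 3.4 this means that $(B_1)$ and $(B_2)$ hold, and the limits then agree. For monotone parameters the criterion takes a simple form. Consider the following property of a positive null sequence $\{p_n\}$.

**(S)** $p_{n+k_n}/p_n\to1$ for every sequence of integers $k_n\ge0$ with $k_np_n\to0$.

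**Corollary 3.5.** *Assume (H).*

(i) *If $\{\xi_n\}$ satisfies (S), then (1.5) is equivalent to the curve.*

(ii) *The same is true if $\{\beta_n\}$ converges and $\{\lambda_n\}$ satisfies (S).*

(iii) *If $\{\beta_n\}$ converges and $\{\lambda_n\}$ is nonincreasing, then (1.5) is equivalent to the curve if and only if $\{\lambda_n\}$ satisfies (S).*

*Proof.* (i) Let $0<\varepsilon<1/2$. By (S) there are $\tau>0$ and $n_0$ such that
$$|\xi_i-\xi_n|\le\varepsilon\xi_n\quad\text{for }n\ge n_0,\quad i\in I_n:=\{n,\dots,n+\lfloor\tau/\xi_n\rfloor\}.$$
Then $m(I_n)\ge\tau/2$, and each subinterval $B$ of $I_n$ has $V(B)\le2\varepsilon m(B)$. An interval in $[n_0,\infty)$ of mass at most $1$ can therefore be cut into at most $2/\tau+1$ pieces with total deviation at most $2\varepsilon$. Intervals of mass at most $1$ that start earlier can be cut into boundedly many singletons. This proves $(B_1)$.

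For small $s$, let $n$ be the first index with $\xi_n\le s$. Since $\xi_{n-1}/\xi_n\to1$, we have $s/\xi_n\to1$. Hence $|\xi_i-s|\le2\varepsilon\xi_n$ on $I_n$ once $s$ is small enough. For $\varepsilon<\delta/4$ this gives $\Phi_\delta(s)\ge(\delta/2-2\varepsilon)\tau$, which proves $(B_2)$.

(ii) Let $\beta=\lim\beta_n$. By (S), $\lambda_{n+1}/\lambda_n\to1$. The recursion
$$\frac{a_{n+1}}{\lambda_{n+1}}=\frac{\lambda_n}{\lambda_{n+1}}\Big(1+\beta_n\frac{a_n}{\lambda_n}\Big)$$
then gives $a_n/\lambda_n\to1/(1-\beta)$, and so
$$\xi_n\sim\lambda_n/(1-\beta). \tag{3.8}$$
Thus $\{\xi_n\}$ satisfies (S).

(iii) Only necessity remains. Put $p_n=\lambda_n/(1-\beta)$ and $r_n=a_n-p_n$. Then
$$|r_{n+1}|\le\beta|r_n|+|\beta_n-\beta|a_n+(p_n-p_{n+1}),\qquad|\xi_n-p_n|\le|r_n|+|r_{n+1}|+(p_n-p_{n+1}).$$
Summing, and using $(1-\theta)a_n\le\xi_n$, we find $\varepsilon_k\to0$ such that
$$\sum_{n\in I}|\xi_n-p_n|\le\varepsilon_k(1+m(I))\quad\text{for }I\subset[k,\infty).$$

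If (S) fails, there are $\varepsilon\in(0,1)$, $n_j\to\infty$ and $k_j$ with $k_jp_{n_j}\to0$ and $p_{n_j+k_j}\le(1-\varepsilon)p_{n_j}$. Let $s_j=(1-\varepsilon/2)p_{n_j}$. By monotonicity, $|p_n-s_j|\ge\varepsilon p_n/2$ unless $n_j<n<n_j+k_j$. Hence
$$V(I,s_j)\ge\frac\varepsilon2m(I)-k_jp_{n_j}-2\varepsilon_k(1+m(I))\quad\text{for }I\subset[k,\infty).$$
Together with (2.4), this gives $\Phi_{\varepsilon/4}(s_j)\to0$. So $(B_2)$ fails. $\square$

**Remark 3.6.** Property (S) holds whenever $1/\lambda_{n+1}-1/\lambda_n$ is bounded, while the conditions of Lions and Moudafi require this difference to tend to $0$. It also holds whenever $\lambda_n\sim an^{-\alpha}$ with $a>0$ and $0<\alpha\le1$. Thus, for given $T$ and $Q$ in any Banach space, all the schemes (1.2)–(1.4) with such $\lambda_n$ and convergent $\beta_n$ either converge to one common point or all diverge. This covers every viscosity scheme in the numerical comparisons of [1].

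**Corollary 3.7.** *If (H) holds and $n\lambda_n\to0$, then $(B_1)$, $(B_2)$ and $(B_3)$ all fail.*

*Proof.* From $a_{n+1}\le\lambda_n+\beta^*a_n$ we get $na_n\to0$, and so $n\xi_n\to0$. The term $\xi_n/2-|\xi_n-s|$ is at most $s/2$, and it is positive only if $\xi_n>2s/3$. The number of such indices is $o(1/s)$. Hence $\Phi_{1/2}(s)\to0$, and $(B_2)$ and $(B_3)$ fail. By Theorem 3.4, $(B_1)$ implies $(B_3)$, so $(B_1)$ fails too. $\square$

## 4. Applications

### 4.1. Accretive mappings

Let $A$ be an $m$-accretive operator in $E$. Its resolvents $J_r=(I+rA)^{-1}$ are nonexpansive on $E$, and $F(J_r)=A^{-1}(0)$.

**Theorem 4.1.** *Let $E$ be any Banach space, $u\in E$ and $r>0$. Assume (H) with $\theta=1/2$, together with $(B_1)$ and $(B_2)$. Then the sequence*
$$x_{n+1}=\lambda_nu+\beta_nx_n+\gamma_nJ_r\Big(\frac{x_n+x_{n+1}}2\Big)$$
*converges if and only if $\lim_{t\to\infty}J_tu$ exists. In that case the limits are equal and belong to $A^{-1}(0)$.*

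*Proof.* Take $T=J_r$ and $Q\equiv u$, and put $y=J_rz_s$. Then $s(u-y)=z_s-y\in rAy$, so $y=J_{r/s}u$. Hence $z_s=su+(1-s)J_{r/s}u$, and Theorem 3.4 applies. $\square$

### 4.2. Convergence without smoothness

Under $(B_1)$, any convergence result for the curve passes to the iterates. We give two instances. The first rests on an observation that goes back to Bewley and Kohlberg [3]. The second applies in $L^1$ and $c_0$.

**Theorem 4.2.** *Assume (H), $(B_1)$ and $F(T)\ne\emptyset$. The sequence (1.5) converges to a fixed point of $T$ in each of the following cases.*

(i) *$E$ is $\mathbb R^d$ with any norm, and $T$ and $Q$ are semialgebraic.*

(ii) *$E$ is a Banach lattice with order continuous norm, $T$ is order-preserving, $Q\equiv u$, $u\le Tu$, and $u\le q$ for some $q\in F(T)$.*

*Proof.* (i) The curve is bounded and semialgebraic. By the monotonicity theorem [7, Chapter 3], each of its coordinates is monotone near $s=0$. So the curve converges.

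(ii) The contraction $x\mapsto su+(1-s)Tx$ preserves $\{x\in K:u\le x\le q\}$. Hence $u\le z_s\le q$ and $Tz_s\ge u$. For $s'<s$ it follows that $s'u+(1-s')Tz_s\ge z_s$, and iteration gives $z_{s'}\ge z_s$. The curve is monotone and order bounded, so it converges.

In both cases Theorem 3.4(i) completes the proof. $\square$

## 5. Examples

The first example shows that neither finite dimension nor uniform convexity prevents the limit from depending on the parameters.

**Example 5.1.** Let $0<\varepsilon\le1$ and give $\mathbb R^3$ the strictly convex norm
$$\|(t,y,r)\|=\sqrt{t^2+y^2+r^2}+\varepsilon(|t|+|y|).$$
Assume (H), $\beta_n\to\beta$ and $\lambda_n\sim1/(n\log n)$. Put $\alpha=\varepsilon/6$, $\rho=\alpha^2/2$, $K=[0,1]\times\mathbb R\times[0,\rho]$ and $Q\equiv x_1=(1,0,0)$. We construct a nonexpansive $T:K\to K$ such that
$$z_s\to(0,0,0),\qquad x_n\to(0,0,\rho).$$
By Remark 3.6, the iteration for the same $T$ and $Q$ with $\lambda_n\sim1/n$ and convergent $\beta_n$ tends to $(0,0,0)$.

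*An averaging formula.* The proof of (3.8) used only $\lambda_{n+1}/\lambda_n\to1$ and $\beta_n\to\beta$, so (3.8) holds here. Let $\kappa=\lim\kappa_n$ and $I_j=\{n:2\pi j\le\log n<2\pi(j+1)\}$. Uniformly on $I_j$, both $\mu_n$ and $h_n\xi_n$ equal $(1+o(1))/(2\pi\kappa jn)$, and $\log\xi_n=-\log n+C_j+o(1)$ for some constant $C_j$. For every continuous $2\pi$-periodic function $\chi$, Riemann sums give
$$\sum_{n\in I_j}h_n\xi_n\chi(\log\xi_n)=\frac1{\kappa j}\Big(\frac1{2\pi}\int_0^{2\pi}\chi+o(1)\Big). \tag{5.1}$$

Let $b(t)=\alpha t\sin\log t$, with $b(0)=0$. This function is $2\alpha$-Lipschitz. Define $w_1=0$ and $w_{n+1}=(1-\mu_n)w_n+h_nb(\xi_n)$. Within $I_j$, products of the factors $1-\mu_n$ equal $1+O(1/j)$. If $W_j$ is the value of $w_n$ at the first index of $I_j$, then (5.1) gives
$$W_{j+1}=\Big(1-\frac{1+o(1)}{\kappa j}\Big)W_j+o(1/j).$$
A nonnegative sequence with $p_{j+1}\le(1-\sigma_j)p_j+o(\sigma_j)$, where $\sigma_j\in(0,1)$ and $\sum\sigma_j=\infty$, tends to $0$ [23]. Thus $W_j\to0$. Since $|w_n|\le|W_j|+O(1/j)$ on $I_j$, we get $w_n\to0$.

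*The mapping.* Let $\psi$ be the odd function given for $y\ge0$ by
$$\psi(y)=\inf_n\big(2^{-n}+(y-|\bar w_n|)_+\big).$$
It is nondecreasing and $1$-Lipschitz, and $|\psi(\bar w_n)|\le2^{-n}$. Since $\bar w_n\to0$, it vanishes only at $0$. Define
$$T(t,y,r)=\Big(0,\ y+b(t)-\psi(y),\ \min\{\rho,\ r+\alpha|b(t)-\psi(y)|\}\Big).$$
Write $\Delta$ for differences between two points $x,x'\in K$. Since $|\Delta y-\Delta\psi|=|\Delta y|-|\Delta\psi|$,
$$\|Tx-Tx'\|\le\sqrt{(\Delta y)^2+(\Delta r)^2}+\varepsilon|\Delta y|+(\alpha-\varepsilon)|\Delta\psi|+(1+\alpha+\varepsilon)|\Delta b|.$$
The last term is at most $6\alpha|\Delta t|=\varepsilon|\Delta t|$, so $T$ is nonexpansive.

*The curve.* We have $z_s=(s,y,r)$ with $sy=(1-s)(b(s)-\psi(y))$. Hence $|\psi(y)|\le|b(s)|$, so $y\to0$. The third equation gives $0\le r\le\alpha|y|$. Thus $z_s\to(0,0,0)$.

*The iterates.* Write $x_n=(a_n,y_n,r_n)$ and $p_n=|y_n-w_n|$. Choose $\tau_n\in[0,1]$ with $\psi(\bar y_n)-\psi(\bar w_n)=\tau_n(\bar y_n-\bar w_n)$. By (2.2), $w_{n+1}=\beta_nw_n+\gamma_n(\bar w_n+b(\xi_n))$, and therefore
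$$p_{n+1}\le\beta_np_n+\gamma_n(1-\tau_n)\bar p_n+\gamma_n2^{-n}.$$
Equivalently,
$$p_{n+1}+h_n\tau_n\bar p_n\le(1-\mu_n)p_n+h_n2^{-n}.$$
It follows that $p_n\to0$ and $\sum h_n\tau_n\bar p_n<\infty$. Hence $y_n\to0$ and $\sum h_n|\psi(\bar y_n)|<\infty$.

Finally, by (2.3), $e_n=\rho(1-a_n)-r_n$ satisfies the recursion of Lemma 2.3 with
$$b_n=\rho\xi_n-\alpha|b(\xi_n)-\psi(\bar y_n)|.$$
Up to absolutely summable errors, $h_nb_n$ equals $\alpha^2h_n\xi_n(\frac12-|\sin\log\xi_n|)$. By (5.1), the sum of these main terms over $I_j$ is asymptotic to $\alpha^2(\frac12-\frac2\pi)/(\kappa j)<0$, and the sum of their absolute values is $O(1/j)$. Lemma 2.3(ii) applies and gives $r_n\to\rho$.

The second example shows that the midpoint step can repair parameters for which the explicit scheme fails.

**Example 5.2.** Let $\beta_n=0$ and $\lambda_n=(2+(-1)^n)/(4n)$. For the midpoint rule (1.3), $\xi_n\sim1/(2n)$. By Corollary 3.5(i), this rule is equivalent to the curve.

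For the explicit rule (1.2), $\xi_n=\lambda_{n-1}$. For large $n$ and all $s$,
$$|\xi_n-s|+|\xi_{n+1}-s|\ge|\xi_n-\xi_{n+1}|\ge\tfrac13(\xi_n+\xi_{n+1}).$$
Pairing consecutive indices in (2.4) gives $\Phi_{1/3}(s)\to0$. Thus $(B_3)$ fails, and with it $(B_1)$ and $(B_2)$.

**Conclusion 5.3.** Under (H), the relation between the viscosity iteration and Browder's curve in the class of all Banach spaces is determined by the scalar sequence $\{\xi_n\}$. The smoothness hypothesis in transfer results such as Theorem 1.1 can be dropped precisely when $(B_1)$ holds.

## Open question

The general counterexamples in Theorem 3.4 are infinite-dimensional, and Example 5.1 treats only parameters of order $1/(n\log n)$. What are the exact conditions if $E$ ranges over finite-dimensional spaces only?

## References

[1] M. O. Aibinu, P. Pillay, J. O. Olaleru, O. T. Mewomo, *The implicit midpoint rule of nonexpansive mappings and applications in uniformly smooth Banach spaces*, J. Nonlinear Sci. Appl., **11** (2018), 1374–1391.

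[2] M. A. Alghamdi, M. A. Alghamdi, N. Shahzad, H.-K. Xu, *The implicit midpoint rule for nonexpansive mappings*, Fixed Point Theory Appl., **2014** (2014), 9 pages.

[3] T. Bewley, E. Kohlberg, *The asymptotic theory of stochastic games*, Math. Oper. Res., **1** (1976), 197–208.

[4] M. Bravo, R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math., **227** (2018), 163–188.

[5] M. Bravo, R. Cominetti, J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996 (2026).

[6] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., **24** (1967), 82–90.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge (1998).

[8] N. Dumitru, L. Leuştean, *Quantitative asymptotic regularity and T-asymptotic regularity for the inexact generalized Halpern iteration*, arXiv:2603.17105 (2026).

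[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[10] D. Khlopin, *Tauberian theorem for value functions*, Dyn. Games Appl., **8** (2018), 401–422.

[11] E. Lehrer, S. Sorin, *A uniform Tauberian theorem in dynamic programming*, Math. Oper. Res., **17** (1992), 303–307.

[12] D. V. Lindley, *The theory of queues with a single server*, Proc. Cambridge Philos. Soc., **48** (1952), 277–289.

[13] P.-L. Lions, *Approximation de points fixes de contractions*, C. R. Acad. Sci. Paris Sér. A, **284** (1977), 1357–1359.

[14] P. Luo, G. Cai, Y. Shehu, *The viscosity iterative algorithms for the implicit midpoint rule of nonexpansive mappings in uniformly smooth Banach spaces*, J. Inequal. Appl., **2017** (2017), 12 pages.

[15] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

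[16] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75** (1980), 287–292.

[17] N. Shioji, W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., **125** (1997), 3641–3645.

[18] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135** (2007), 99–106.

[19] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., **325** (2007), 342–352.

[20] G. Vigeral, *Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces*, ESAIM Control Optim. Calc. Var., **16** (2010), 809–832.

[21] G. Vigeral, *A zero-sum stochastic game with compact action sets and no asymptotic value*, Dyn. Games Appl., **3** (2013), 172–186.

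[22] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58** (1992), 486–491.

[23] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2), **66** (2002), 240–256.

[24] H.-K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl., **298** (2004), 279–291.

[25] H.-K. Xu, M. A. Alghamdi, N. Shahzad, *The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces*, Fixed Point Theory Appl., **2015** (2015), 12 pages.

[26] Y. Yao, N. Shahzad, Y.-C. Liou, *Modified semi-implicit midpoint rule for nonexpansive mappings*, Fixed Point Theory Appl., **2015** (2015), 15 pages.

[27] B. Ziliotto, *A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games*, Math. Oper. Res., **41** (2016), 1522–1534.

[28] B. Ziliotto, *General limit value in zero-sum stochastic games*, Internat. J. Game Theory, **45** (2016), 353–374.

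[29] B. Ziliotto, *Tauberian theorems for general iterations of operators: applications to zero-sum stochastic games*, Games Econom. Behav., **108** (2018), 486–503.
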